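# Limit Laws for GANs with Non-Identifiable Neural Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorems available for parametric Generative Adversarial Networks (GANs) require the optimal discriminator to have identifiable weights. When the generator family contains the true distribution, no network with a hidden layer meets this requirement. In this paper, we determine what happens instead. For analytic activations, at any fixed width and depth, the estimator converges at rate $1/\sqrt n$, and its limit solves a uniform approximation problem for a Gaussian process. This limit need not be Gaussian, and we characterize when it is efficient. For Lipschitz activations, the error is at most of order $\sqrt{\ln n/n}$, and the logarithm cannot be removed. Indeed, with a single ReLU neuron and bounded weights, the estimator fails to be $\sqrt n$-consistent in smooth parametric models. We find its limit law, which in a simple example is the uniform distribution on a sphere around the true parameter.

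## 1 Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) fit a simulator to data by playing it against a classifier. They were designed for synthesis, but they also serve as estimators in models that can be simulated and have no tractable likelihood (Kaji et al., 2023). In this role they raise the usual questions: how fast does the estimator converge, and what is the law of its error?

The procedure is as follows. Let $E$ be a closed ball of $\mathbb R^d$ and $\Theta$ a compact subset of $\mathbb R^p$. A generator $G_\theta$, $\theta\in\Theta$, maps a noise variable $Z$ into $E$, and $P_\theta$ denotes the law of $G_\theta(Z)$. We observe an i.i.d. sample $X_1,\dots,X_n$ from $P=P_{\theta^\star}$, where $\theta^\star$ is interior to $\Theta$. Independently, we draw i.i.d. copies $Z_1,\dots,Z_n$ of $Z$. A discriminator is a function $D=1/(1+e^{-2f})$, where $f$ belongs to a class $\mathscr F$ of neural networks. Up to an additive constant, the adversarial criterion is
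$$\hat L(\theta,f)=\sum_{i=1}^n\ln\big(2D(X_i)\big)+\sum_{i=1}^n\ln\big(2-2D(G_\theta(Z_i))\big)=\sum_{i=1}^n\ell\big(f(X_i)\big)+\sum_{i=1}^n\ell\big(-f(G_\theta(Z_i))\big),$$
where $\ell(u)=u-\psi(u)$ and $\psi=\ln\cosh$. The estimator $\hat\theta$ is any measurable minimizer over $\Theta$ of
$$\hat V(\theta)=\sup_{f\in\mathscr F}\hat L(\theta,f).$$

Biau et al. (2020) proved that $\sqrt n(\hat\theta-\theta^\star)$ is asymptotically normal if the population criterion has a unique maximizer in the weights of the discriminator, with invertible Hessians. Shen et al. (2022) developed a regular asymptotic theory for $f$-divergence GANs, and Kaji et al. (2023) obtained normality and efficiency under high-level conditions on the fitted discriminator. Meitz (2024) stressed that multiple solutions are the rule for neural networks, and gave consistency results and confidence sets that allow for them. Meitz and Shapiro (2025) derived limit laws for minimax estimators under second-order conditions on the inner problem.

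These results leave open the basic case of a correct model and an ordinary network of fixed architecture. The optimal discriminator is then $D=1/2$. It is obtained by setting the output weights to zero, whatever the hidden weights are, so the maximizers form a continuum and the Hessian is singular.

A similar loss of identifiability is familiar for likelihood ratio statistics. These converge to suprema over normalized score functions when the latter form a Donsker class (Dacunha-Castelle and Gassiat, 1999; Liu and Shao, 2003; see Watanabe, 2009, for analytic models), and may diverge otherwise (Hartigan, 1985; Fukumizu, 2003). We use this normalization, together with the quadratic expansion of the criterion around the optimal discriminator in function space, which Biau et al. (2020) used to bound the approximation error. The new difficulty is that the singular supremum must itself be minimized over $\theta$. When it diverges, the position of the minimizer is decided by terms that tend to zero.

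In Section 2, we bound the error by $\sqrt{\ln n/n}$ for every architecture. Section 3 gives the $\sqrt n$ limit theory for analytic networks, which include those built from the logistic, hyperbolic tangent, softplus and GELU activations. In Section 4, we show that one ReLU neuron attains the bound of Section 2, and we identify the limit. The proofs of the lemmas are collected in Section 5. All results concern exact minimizers, bounded data and correctly specified models.

## 2 General properties

We write $Pf=\int f\,{\rm d}P$, $\|f\|$ for the norm of $L^2(P)$, $\|f\|_\infty$ for the supremum norm on $E$, and $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We set $r_n=\sqrt{\ln n/n}$.

**Assumptions $(H_{\rm reg})$**

- $(H_G)$ For all $z$, the map $\theta\mapsto G_\theta(z)$ is of class $C^2$ on an open convex set containing $\Theta$, with differentials of order 1 and 2 bounded uniformly in $(\theta,z)$.
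- $(H_D)$ The class $\mathscr F$ consists of the functions
$$f_\alpha(x)=a_0+\sum_{j=1}^ka_j\varphi_j(\gamma,x),\qquad \alpha=(a,\gamma)\in\Lambda=[-A,A]^{k+1}\times\Gamma,$$
where $A>0$, $\Gamma$ is a finite product of closed Euclidean balls, and the $\varphi_j$ are Lipschitz on $\Gamma\times E$.
- $(H_I)$ For all $\theta\in\Theta$, one has $\sup_{f\in\mathscr F}|Pf-P_\theta f|\ge c|\theta-\theta^\star|$.

In $(H_D)$, the $\varphi_j$ are the units feeding the output and $\gamma$ collects the hidden weights. This covers every feedforward network with bounded weights and locally Lipschitz activations. Note that $tf\in\mathscr F$ whenever $f\in\mathscr F$ and $|t|\le1$. Assumption $(H_I)$ says that the discriminators identify $\theta^\star$. It does not ask that $\alpha$ be identifiable.

**Theorem 2.1.** *Under $(H_{\rm reg})$, for all $n\ge2$, with probability at least $1-2/n$, one has $|\hat\theta-\theta^\star|\le Cr_n$.*

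*Proof.* Let $M\ge1$ bound all $\|f\|_\infty$, and set
$$\Delta(\theta)=\max_{f\in\mathscr F}\sum_{i=1}^n\big[f(X_i)-f(G_\theta(Z_i))\big]\in[0,2nM].$$
If $f$ attains this maximum, then $\hat L(\theta,tf)\ge t\Delta(\theta)-nt^2M^2$, because $\psi(u)\le u^2/2$. The choice $t=\Delta(\theta)/(2nM^2)\le1$ gives $\hat V(\theta)\ge\Delta(\theta)^2/(4nM^2)$. Let $\Xi_n$ be the supremum over $(\theta,f)$ of the absolute deviation of the above sum from its mean. Since $\hat V(\hat\theta)\le\hat V(\theta^\star)$, Assumption $(H_I)$ yields
$$cn|\hat\theta-\theta^\star|\le\Xi_n+2M\sqrt{n\hat V(\theta^\star)}.\tag{1}$$

All the sums involved are $Cn$-Lipschitz in $(\theta,\alpha)$, and $\Theta\times\Lambda$ has a $1/n$-net of polynomial size. Hoeffding's inequality on this net gives $\Xi_n\le Cnr_n$ with probability at least $1-1/n$. Moreover, for each $f$,
$$\mathbb E\,e^{\hat L(\theta^\star,f)}=\big(4PD\,(1-PD)\big)^n\le1.\tag{2}$$
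Markov's inequality on a net of $\Lambda$ then gives $\hat V(\theta^\star)\le C\ln n$ with probability at least $1-1/n$. We conclude by (1). ∎

Classes that are Lipschitz in a bounded finite-dimensional parameter are Donsker (van der Vaart and Wellner, 1996, Theorems 2.5.6 and 2.7.11), so in fact $\Xi_n={\rm O}_{\mathbb P}(\sqrt n)$. Any loss in (1) therefore comes from $\hat V(\theta^\star)$, which measures how much the discriminator overfits two samples with the same law.

## 3 Analytic discriminators

### 3.1 Asymptotic properties of $\hat\theta$

**Assumption $(H_A)$** The functions $\varphi_j$ are real analytic on a neighborhood of $\Gamma\times E$, and $P$ has a Lebesgue density.

Since the weights do not describe a neighborhood of $f=0$ well, we work with the set of directions
$$\mathscr S=\{f/\|f\|:f\in\mathscr F,\ \|f\|>0\}.$$
A network can be close to zero through cancellations between its neurons, so the regularity of $\mathscr S$ is not obvious. It is provided by the next lemma.

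**Lemma 3.1.** *Under $(H_D)$ and $(H_A)$, for every integer $m$ there exists $C_m$ such that $\|f\|_{C^m(E)}\le C_m\|f\|$ for all $f\in\mathscr F$.*

Hence the closure $\bar{\mathscr S}$ of $\mathscr S$ in $C^1(E)$ is compact. It is also $P$-Donsker (van der Vaart and Wellner, 1996, Corollary 2.7.2). Let $W$ be the centered Gaussian process on $\bar{\mathscr S}$ with continuous paths and covariance $2\,{\rm Cov}_P(g,g')$. With $\dot G$ the Jacobian matrix of $\theta\mapsto G_\theta$ at $\theta^\star$, define
$$B(g)=\mathbb E\big[\dot G(Z)^\top\nabla g(G_{\theta^\star}(Z))\big]\in\mathbb R^p,\qquad Q(h)=\frac14\sup_{g\in\mathscr S}\big(W(g)-h\cdot B(g)\big)^2.$$
Uniformly in $f\in\mathscr F$, we have $P_\theta f-Pf=(\theta-\theta^\star)\cdot B(f)+{\rm O}(|\theta-\theta^\star|^2)$. So $(H_I)$ implies $\sup_{g\in\mathscr S}|h\cdot B(g)|\ge c|h|$, and $\arg\min Q$ is a nonempty compact convex set.

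**Theorem 3.1.** *Under $(H_{\rm reg})$ and $(H_A)$, the sequence $\sqrt n(\hat\theta-\theta^\star)$ is tight, and $\hat V(\hat\theta)\stackrel{\mathscr L}{\to}\min Q$. Every subsequential limit in law of $\sqrt n(\hat\theta-\theta^\star)$ can be realized jointly with $W$ as a point of $\arg\min Q$. In particular, if $Q$ almost surely has a unique minimizer $H$, then*
$$\sqrt n(\hat\theta-\theta^\star)\stackrel{\mathscr L}{\to}H=\arg\min_{h\in\mathbb R^p}\ \sup_{g\in\mathscr S}|W(g)-h\cdot B(g)|.$$

*Proof.* Fix $K>0$. For $|h|\le K$, let $\theta_h=\theta^\star+h/\sqrt n$ and $Y_i^h=G_{\theta_h}(Z_i)$, and set
$$U_n(h,g)=\frac1{\sqrt n}\sum_{i=1}^n\big[g(X_i)-g(Y_i^h)\big],\qquad R_n(h,g)=\frac1{2n}\sum_{i=1}^n\big[g(X_i)^2+g(Y_i^h)^2\big].$$
The process $W_n=U_n(0,\cdot)$ converges in law to $W$ in $C(\bar{\mathscr S})$. The set $\mathscr S$ is bounded in $C^2(E)$ and precompact in $C^1(E)$. Thus Taylor's formula and the law of large numbers give, uniformly in $g\in\mathscr S$ and $|h|\le K$,
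$$U_n(h,g)=W_n(g)-h\cdot B(g)+{\rm o}_{\mathbb P}(1),\qquad R_n(h,g)=1+{\rm o}_{\mathbb P}(1).$$

By Lemma 3.1, every $f\in\mathscr F$ can be written $f=tg/\sqrt n$ with $t\ge0$ and $g\in\mathscr S$. Since $\psi(u)\ge cu^2$ on $[-M,M]$, we have $\hat L(\theta_h,f)\le tU_n-2ct^2R_n$. This is negative for $t$ beyond a threshold that is ${\rm O}_{\mathbb P}(1)$ uniformly in $(h,g)$. Below the threshold, the expansion $\psi(u)=u^2/2+{\rm O}(u^4)$ gives, uniformly,
$$\hat L(\theta_h,tg/\sqrt n)=tU_n(h,g)-t^2+{\rm o}_{\mathbb P}(1).$$
Hence $\hat V(\theta_h)\le\frac14\sup_{\mathscr S}U_n(h,\cdot)^2+{\rm o}_{\mathbb P}(1)$.

Conversely, let $\mathscr S'\subset\mathscr S$ be finite. All small enough multiples of its elements belong to $\mathscr F$. With probability tending to one, we may therefore take $t=U_n(h,g)/2$ for every $g\in\mathscr S'$, and so $\hat V(\theta_h)\ge\frac14\max_{\mathscr S'}U_n(h,\cdot)^2-{\rm o}_{\mathbb P}(1)$. Letting $\mathscr S'$ be finer and finer nets, and using the asymptotic equicontinuity of $W_n$, we obtain
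$$\sup_{|h|\le K}|\hat V(\theta_h)-Q_n(h)|={\rm o}_{\mathbb P}(1),\tag{3}$$
where $Q_n$ is defined like $Q$ with $W_n$ in place of $W$.

In particular, $\hat V(\theta^\star)={\rm O}_{\mathbb P}(1)$, and (1) shows that $\hat h=\sqrt n(\hat\theta-\theta^\star)$ is tight. By (3), $\hat V(\hat\theta)=Q_n(\hat h)+{\rm o}_{\mathbb P}(1)$, and $Q_n(\hat h)\le Q_n(h)+{\rm o}_{\mathbb P}(1)$ for each fixed $h$. The value $Q_n(h)$ is a continuous function of $(W_n,h)$. So any subsequential limit $(W,H)$ of $(W_n,\hat h)$ satisfies $Q(H)\le Q(h)$ for all $h\in\mathbb Q^p$, almost surely. Thus $Q(H)=\min Q$, and all assertions follow. ∎

**Remark 3.1.** For a fully connected network with biases and a nonpolynomial analytic activation $\sigma$, $(H_I)$ is a condition on the generators alone. It holds if $P_\theta\ne P$ for $\theta\ne\theta^\star$ and the vectors $B(g)$, $g$ polynomial, span $\mathbb R^p$. Indeed, letting the upper weights tend to zero shows that the $C^1$-closure of ${\rm span}\,\mathscr F$ contains the first-layer neurons $\sigma(w\cdot x+b)$. Differentiating in $w$ at $0$, as in Leshno et al. (1993), shows that it contains all polynomials. Then $(H_I)$ follows near $\theta^\star$ from Taylor's formula, and elsewhere from compactness.

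### 3.2 Properties of the limit

Let $\mathscr E_\gamma$ be the span of $1,\varphi_1(\gamma,\cdot),\dots,\varphi_k(\gamma,\cdot)$. The following condition ensures that $H$ is unique.

**Assumption $(H_U)$** Whenever $\mathscr E_\gamma$ contains a nonconstant function, one has $\sup\{|h\cdot B(g)|:g\in\mathscr E_\gamma,\|g\|=1\}\ge c|h|$ for all $h$.

To see this, note that $\mathscr S$ is the union of the unit spheres of the spaces $\mathscr E_\gamma$, and that $W$ and $B$ are linear on each of them and vanish on constants. So $4Q$ is the supremum of the functions $\sum_j(W(e_j)-h\cdot B(e_j))^2$, where $(e_j)$ is an orthonormal basis of an $\mathscr E_\gamma$ as in $(H_U)$. These functions are strongly convex with a common modulus, and hence so is $Q$.

Assumption $(H_U)$ holds if the output receives fixed features whose images under $B$ span $\mathbb R^p$. A skip connection from the input does this when the mean of $P_\theta$ has an injective differential at $\theta^\star$.

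It also holds for one hidden layer of any width with a monotone activation, when $d=p=1$, $\dot G>0$ almost surely, and the support of $P$ is an interval. Indeed, each relevant $\mathscr E_\gamma$ then contains a centered nondecreasing $g$ of norm one. If $B(g)$ tended to zero along a sequence of these functions, a $C^1$ limit would be constant on the support, centered, and of norm one, which is impossible.

We turn to efficiency. Suppose that the model has a score, that is, a centered $s\in L^2(P)^p$ such that $B(g)=P(sg)$ on $\mathscr S$. The Fisher information $I=P(ss^\top)$ is invertible by $(H_I)$. With as many simulated as real observations, the efficient adversarial estimator has limit $\mathscr N(0,2I^{-1})$ (Kaji et al., 2023). Let $\Pi$ be the orthogonal projection onto the span of the components of $s$, and let $\mathscr S_0=\{g-Pg:g\in\mathscr S\}$.

**Theorem 3.2.** *In the setting of Theorem 3.1, assume that the model has a score and that $H$ is almost surely unique. Then $H=H_0+\xi$, where $H_0\sim\mathscr N(0,2I^{-1})$ and $\xi$ is symmetric and independent of $H_0$. Moreover, $\xi=0$ almost surely if and only if*
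$$({\rm Id}-\Pi)\mathscr S_0\subset\overline{\rm conv}\,\mathscr S_0\quad\text{in }L^2(P).\tag{4}$$

*Proof.* Extend $W$ to $L^2(P)$, and put $H_0=I^{-1}W(s)$ and $W^\perp(g)=W(g-\Pi g)$. These are independent, and
$$W(g)-h\cdot B(g)=W^\perp(g)-(h-H_0)\cdot B(g).$$
So $\xi=H-H_0$ is an odd function of $W^\perp$, which proves the first claim.

Next, $\xi=0$ means that $W^\perp$ lies in the closed set of those $w\in C(\bar{\mathscr S})$ for which $\sup|w|\le\sup|w-h\cdot B|$ for all $h$. This has probability one if and only if the set contains the support of $W^\perp$. The support is the closure of the Cameron–Martin space, which consists of the maps $g\mapsto P(ug)$ with $Pu=0$ and $\Pi u=0$. The condition therefore reads
$$\sup_{g\in\mathscr S_0}P\big((u-\Pi u)g\big)\le\sup_{g\in\mathscr S_0}P(ug)\quad\text{for all centered }u\in L^2(P).$$
Since $\Pi$ is self-adjoint, this is equivalent to (4) by the separation theorem. ∎

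Condition (4) holds if every $\mathscr E_\gamma$ contains the components of $s$. Feeding an analytic score directly to the output thus restores efficiency, however singular the rest of the network is. On the other hand, by Lemma 3.1, (4) forces each $\Pi g$, and hence $s$, to have a $C^\infty$ version.

**Remark 3.2.** The limit need not be Gaussian. Let $Z$ be uniform on the unit ball, $G_\theta(z)=\theta z$ with $\Theta=[1/2,3/2]$ and $\theta^\star=1$, and $f(x)=a_0+a_1(\gamma\cdot x)^2$ with $|\gamma|\le1$. Then $W((\gamma\cdot x)^2)=\gamma^\top T\gamma$ for a symmetric Gaussian matrix $T$ whose law is orthogonally invariant. Consequently, $H=(d+2)\chi(T)/4$, where $\chi$ is the sum of the largest and smallest eigenvalues.

By invariance, $\chi(T)$ is the independent sum of a Gaussian variable and a positive multiple of $\chi(T_0)$, where $T_0$ is standard Gaussian on the traceless symmetric matrices. If $H$ were Gaussian, so would be $\chi(T_0)$, by Cramér's theorem. Since $\chi$ is continuous and homogeneous, $\ln\mathbb P(\chi(T_0)>t)\sim-t^2/(2\kappa^2)$, where $\kappa\ge1-2/d$ is the maximum of $\chi$ over traceless matrices of Frobenius norm one. The variance of $\chi(T_0)$ would then be $\kappa^2$. But $\chi(T_0)\to0$ in probability as $d\to\infty$, because the extreme eigenvalues are $\pm\sqrt{2d}+{\rm O}_{\mathbb P}(d^{-1/6})$ (Tracy and Widom, 1996). So $H$ is not Gaussian for large $d$.

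## 4 ReLU discriminators

Lemma 3.1 fails for the ReLU, since a neuron can be active on an arbitrarily small part of the support. We now show that this changes both the rate and the nature of the limit.

**Assumptions $(H_R)$**

- The set $E$ is the unit ball of $\mathbb R^d$, $d\ge2$, and $Z$ is uniform on $E$.
- The map $(\theta,z)\mapsto G_\theta(z)$ is of class $C^3$. Each $G_\theta$ is a diffeomorphism of $E$ that fixes the unit sphere pointwise, and $G_{\theta^\star}$ is the identity.
- $\mathscr F=\{x\mapsto a_0+a_1(w\cdot x+b)_+:\ |a_0|,|a_1|,|w|,|b|\le1\}$.

The statistical model is then regular. Its support is fixed, its densities are positive, and
$$\frac{{\rm d}P_\theta}{{\rm d}P}=1+(\theta-\theta^\star)\cdot s+{\rm O}(|\theta-\theta^\star|^2)\tag{5}$$
uniformly on $E$, with a centered score $s$ of class $C^1$. Define
$$\lambda=\frac{d-1}{d+5},\qquad N(h)=\sup_{g\in\mathscr S}|h\cdot P(sg)|,\qquad\mathscr K=\{h\in\mathbb R^p:N(h)\le2\sqrt\lambda\}.$$
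Under $(H_I)$, $N$ is a norm, so $\mathscr K$ is a convex body. Let $U$ be uniform on the unit sphere, and let $\varepsilon$ be an independent uniform sign.

**Theorem 4.1.** *Under $(H_{\rm reg})$ and $(H_R)$, the sequence $\hat h=\sqrt{n/\ln n}\,(\hat\theta-\theta^\star)$ is tight. Each of its subsequential limits in law can be realized jointly with $(\varepsilon,U)$ as a point of*
$$\arg\max_{h\in\mathscr K}\ \varepsilon\,h\cdot s(U).$$
*In particular, if $s(U)\ne0$ almost surely, then $N(\hat h)\to2\sqrt\lambda$ and $\sqrt n\,|\hat\theta-\theta^\star|\to\infty$ in probability. If the maximizer is almost surely unique, then $\hat h$ converges to it in law.*

For $p=1$ and $s(U)\neq0$, the limit is uniform on two points.

For an explicit example with $p=d$, take $G_\theta(z)=z+(1-|z|^2)\theta$, with $|\theta|\le1/4$ and $\theta^\star=0$. The mean of $P_\theta$ is $2\theta/(d+2)$ and $\mathscr F$ contains the functions $w\cdot x$, $|w|\le1$, so $(H_I)$ holds. Here $s(x)=2x$ and $N(h)=2|h|/\sqrt{d+2}$. Therefore
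$$\sqrt{\frac n{\ln n}}\ \hat\theta\ \stackrel{\mathscr L}{\to}\ \sqrt{\frac{(d-1)(d+2)}{d+5}}\ U.$$

In the same model, affine discriminators are efficient by Theorem 3.2, and a softplus neuron is $\sqrt n$-consistent by Theorem 3.1. The ReLU neuron is also $\sqrt n$-consistent if one minimizes $\Delta(\theta)$, the neural distance studied by Zhang et al. (2018), since the error is then at most $C\Xi_n/n$. The logarithm thus comes from the combination of the kink and the logarithmic loss.

The mechanism is the following. By overfitting a small cap of the ball, the discriminator earns about $\lambda\ln n$. As long as $(\theta-\theta^\star)/r_n$ lies inside $\mathscr K$, this pays more than detecting the error of the generator. The generator responds by fitting the noise in that cap, until it reaches the boundary of $\mathscr K$. The proof also shows that $\hat V$ is flat up to ${\rm o}_{\mathbb P}(1)$ inside this region, so the limit law is specific to exact minimizers.

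To make this precise, assume without loss of generality that $\theta^\star=0$, and write $\hat L_0=\hat L(0,\cdot)$. For $|u|=1$ and $\delta\geq0$, let
$$\rho_{u,\delta}(x)=(u\cdot x-1+\delta)_+,\qquad C_{u,\delta}=\{x\in E:\rho_{u,\delta}(x)>0\}.$$
Every $f\in\mathscr F$ has the form $f=a_0+a\rho_{u,\delta}$ on $E$, with $|a|\le1$ and $\delta\le2$. Conversely, all such functions $a\rho_{u,\delta}$ belong to $\mathscr F$. The cap $C_{u,\delta}$ lies within distance $\sqrt{2\delta}$ of $u$. For $\delta\le2$, integration along $u$ gives
$$P(C_{u,\delta})\asymp\delta^{(d+1)/2},\qquad{\rm Var}_P(\rho_{u,\delta})\asymp\|\rho_{u,\delta}\|^2\asymp\delta^{(d+5)/2}.\tag{6}$$
In particular, $|a_0|+\|a\rho_{u,\delta}\|\le C\|f\|$.

By Theorem 2.1, we may fix $K$ such that the ball $\{|h|\le K\}$ contains $\mathscr K$ and, with probability tending to one, $\hat h$. For a constant $R\ge1+K\sup|s|$, let
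$$\mathscr B=\{f\in\mathscr F:\|f\|\le Rr_n\}.$$
We write $\mathscr B=\mathscr B_0\cup\mathscr B_1$, where $\mathscr B_0$ corresponds to $\delta\ge\delta_n$, $\mathscr B_1$ to $\delta\le\delta_n$, and $\delta_n=(\ln n)^{-4}$. The constants of $\mathscr B$ belong to both sets. The functions of $\mathscr F$ are bounded and 1-Lipschitz, so $\|f\|_\infty^{d+2}\le C\|f\|^2$. Hence, on $\mathscr B$,
$$\|f\|_\infty+\|a\rho_{u,\delta}\|_\infty\le\beta_n:=Cr_n^{2/(d+2)}.\tag{7}$$

We need three lemmas, all under the assumptions of Theorem 4.1. The first one linearizes the criterion in $\theta$.

**Lemma 4.1.** *If $R$ is large enough, then for all large $n$ there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which, for all $|h|\le K$ and $f,g\in\mathscr B$:*

*(i) $\hat V(r_nh)=\max_{\mathscr B}\hat L(r_nh,\cdot)$;*

*(ii) $|\hat L(r_nh,f)-\hat L_0(f)+nr_n\,h\cdot P(sf)|\le Cr_n\ln n$;*

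*(iii) $|\hat L_0(f)-\hat L_0(g)|\le C(nr_n\|f-g\|+1)$.*

The second one measures the overfitting. Let $m_n=\max_{\mathscr B_1}\hat L_0$.

**Lemma 4.2.** *One has $m_n/\ln n\to\lambda$ in probability, and $\sup_{f\in\mathscr B_0}|\hat L_0(f)+n\|f\|^2|={\rm o}_{\mathbb P}(\ln n)$.*

The third one states that the overfitting occurs at a single place. Call $f\in\mathscr B_1$ *nearly optimal* if $\hat L_0(f)\ge m_n-1/\ln n$.

**Lemma 4.3.** *With probability tending to one, every nearly optimal $f=a_0+a\rho_{u,\delta}$ satisfies $\|a\rho_{u,\delta}\|\ge cr_n$, and any two nearly optimal functions have coefficients $a$ of the same sign and intersecting caps.*

*Proof of Theorem 4.1.* All statements below hold with probability tending to one, uniformly in $|h|\le K$. By Lemma 4.1(i), $\hat V(r_nh)=\max(V_0(h),V_1(h))$, where $V_j(h)=\max_{\mathscr B_j}\hat L(r_nh,\cdot)$. By Lemmas 4.1(ii) and 4.2,
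$$V_0(h)=\max_{f\in\mathscr B_0}\big[-nr_n\,h\cdot P(sf)-n\|f\|^2\big]+{\rm o}_{\mathbb P}(\ln n)=\Big(\frac{N(h)^2}4+{\rm o}_{\mathbb P}(1)\Big)\ln n.\tag{8}$$
In the last equality, the upper bound follows by optimizing over $\|f\|$. For the lower bound, choose a finite subset of $\mathscr S$ that nearly attains $N(h)$ for all $|h|\le K$. For $g$ in this subset, the function $f=-r_n(h\cdot P(sg))g/2$ belongs to $\mathscr B_0$ when $n$ is large.

For $f\in\mathscr B_1$, we have $P(sf)=aP(s\rho_{u,\delta})$. So $|P(sf)|\le Cr_n\delta_n^{3/4}$, by (6) and the Cauchy–Schwarz inequality. Lemma 4.1(ii) then gives $|\hat L(r_nh,f)-\hat L_0(f)|\le C(\ln n)^{-2}$. Consequently,
$$V_1(h)=m_n+{\rm O}\big((\ln n)^{-2}\big)=(\lambda+{\rm o}_{\mathbb P}(1))\ln n,\tag{9}$$
and any function attaining $V_1(h)$ is nearly optimal. Since $V_0(\hat h)\le\hat V(0)$, we deduce from (8) and (9) that
$$N(\hat h)\le2\sqrt\lambda+{\rm o}_{\mathbb P}(1).\tag{10}$$

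Let $\varepsilon_n$ and $U_n$ be the sign of $a$ and the direction $u$ of a function attaining $m_n$. The law of the two samples is invariant under rotations, and also under their exchange, which turns $f$ into $-f$. We apply an independent, uniformly distributed symmetry before selecting the maximizer, and undo it afterwards. The pair $(\varepsilon_n,U_n)$ then has exactly the law of $(\varepsilon,U)$.

Now fix $h$ in the interior of $\mathscr K$. By (8) and (9), $\hat V(r_nh)=\hat L(r_nh,f)$ for some nearly optimal $f=a_0+a\rho$. By the definition of $\hat\theta$ and Lemma 4.1(ii),
$$0\ge\hat L(r_n\hat h,f)-\hat L(r_nh,f)\ge nr_n(h-\hat h)\cdot P(sf)-Cr_n\ln n.\tag{11}$$
By Lemma 4.3, $a$ has sign $\varepsilon_n$ and the cap of $f$ lies within $C\sqrt{\delta_n}$ of $U_n$. Together with (7), this gives
$$P(sf)=|a|P\rho\,\big(\varepsilon_ns(U_n)+{\rm O}(\sqrt{\delta_n})\big),\qquad|a|P\rho\ge\frac{\|a\rho\|^2}{\|a\rho\|_\infty}\ge\frac{cr_n^2}{\beta_n}.$$
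Dividing (11) by $nr_n|a|P\rho\ge cr_n\ln n/\beta_n$, we obtain
$$\varepsilon_n(h-\hat h)\cdot s(U_n)\le C(\beta_n+\sqrt{\delta_n})\to0.\tag{12}$$

Let $(H,\varepsilon,U)$ be a subsequential limit in law of $(\hat h,\varepsilon_n,U_n)$. By (10), $H\in\mathscr K$. By (12), applied to a countable dense set of interior points, $H$ maximizes $\varepsilon\,h\cdot s(U)$ over $\mathscr K$. Finally, a nonzero linear form attains its maximum only on the boundary of $\mathscr K$, where $N=2\sqrt\lambda$. ∎

Theorem 4.1 shows that $\sqrt{\ln n/n}$ is the exact worst-case rate under $(H_{\rm reg})$. We do not claim that every ReLU architecture attains it.

## 5 Technical results

### 5.1 Proof of Lemma 3.1

Related inequalities for analytic families appear in Fefferman and Narasimhan (1996). We give a direct argument based on the curve selection lemma (Łojasiewicz, 1965): if $y$ is in the closure of a semianalytic set $T$, then there is a real analytic curve $y(t)$, defined near $0$, with $y(0)=y$ and $y(t)\in T$ for small $t>0$.

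Fix an integer $q>m+d/2$, and set
$$J_0(\alpha)=Pf_\alpha^2,\qquad J_q(\alpha)=\sum_{|\nu|\le q}\int_E(\partial_x^\nu f_\alpha)^2{\rm d}x.$$
The map $(\alpha,x)\mapsto f_\alpha(x)$ extends holomorphically to a complex neighborhood of $\Lambda\times E$, so $J_0$ and $J_q$ are analytic near $\Lambda$. By the Sobolev embedding theorem, it suffices to prove that $J_q\le CJ_0$ on $\Lambda$.

Suppose that this fails. By compactness, the closure of the semianalytic set
$$T=\{(\alpha,e)\in\Lambda\times\mathbb R:J_0(\alpha)<eJ_q(\alpha)\}$$
contains a point $(\alpha_0,0)$. Let $(\alpha(t),e(t))$ be a curve given by the selection lemma. For small $t$, we can expand $f_{\alpha(t)}=\sum_{j\ge0}t^jg_j$, with uniform convergence on a complex neighborhood of $E$.

Since $J_q(\alpha(t))>0$ for small $t>0$, there is a first index $j$ such that $g_j$ does not vanish identically on $E$. The zero set of this analytic function is Lebesgue-null, and so $Pg_j^2>0$. Thus
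$$J_0(\alpha(t))\sim t^{2j}Pg_j^2\qquad\text{and}\qquad J_q(\alpha(t))={\rm O}(t^{2j}).$$
As $e(t)\to0$, this contradicts $J_0(\alpha(t))<e(t)J_q(\alpha(t))$. ∎

### 5.2 Proof of Lemma 4.1

Both samples $(X_i)$ and $(Z_i)$ have law $P$. The class $\mathscr H=\{f\circ G_\theta:f\in\mathscr F,\theta\in\Theta\}$ is symmetric, contains $\mathscr F$, and is Lipschitz in its parameters. The function $\ell$ is 2-Lipschitz. Apply Bernstein's inequality to all pairs from an $n^{-2}$-net of the parameters. This gives an event $\Omega_n$ of probability at least $1-n^{-2}$ on which, for all $f,g\in\mathscr H$,
$$\Big|\sum_{i=1}^n(\ell\circ f-\ell\circ g)(X_i)-nP(\ell\circ f-\ell\circ g)\Big|\le C\Big(nr_n\|f-g\|+\|f-g\|_\infty\ln n+\frac1n\Big),\tag{13}$$
and the same holds with $Z_i$ in place of $X_i$.

We have $\mathbb E\hat L_0(f)=-2nP\psi(f)$ and $|P\psi(f)-P\psi(g)|\le(\|f\|+\|g\|)\|f-g\|$. Assertion (iii) thus follows from (13) and (7). Taking $g=0$ in (13), we also get, for all $f\in\mathscr F$,
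$$\hat L_0(f)\le-cn\|f\|^2+C(nr_n\|f\|+\ln n).\tag{14}$$

Let $|\theta|\le Kr_n$. Since $\partial_\theta G_\theta$ vanishes on the sphere and is Lipschitz in $z$,
$$|G_\theta(z)-z|\le C|\theta|(1-|z|)\le(1-|z|)/2$$
for large $n$. If $z$ or $G_\theta(z)$ belongs to $C_{u,\delta}$, it follows that $1-|z|\le2\delta$ and $z\in C_{u,2\delta}$. Therefore
$$|\rho_{u,\delta}\circ G_\theta-\rho_{u,\delta}|\le C|\theta|\,\delta\,\mathbf 1_{C_{u,2\delta}}.$$
By (6), we obtain $\|f\circ G_\theta-f\|\le Cr_n\|f\|$ and $\|f\circ G_\theta-f\|_\infty\le Cr_n$ for all $f\in\mathscr F$. Moreover, by (5),
$$(P_\theta-P)\,\ell(-f)=-\theta\cdot P(sf)+{\rm O}\big(r_n^2\|f\|+r_n\|f\|^2\big).$$
Applying (13) to the pair $(-f\circ G_\theta,-f)$, we find, for all $f\in\mathscr F$,
$$|\hat L(\theta,f)-\hat L_0(f)+n\theta\cdot P(sf)|\le C\big(\|f\|\ln n+nr_n\|f\|^2+r_n\ln n\big).$$
On $\mathscr B$, this is (ii). Combined with (14), it also shows that, for large $n$,
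$$\hat L(\theta,f)\le-cn\|f\|^2+Cn(r_n\|f\|+r_n^2),$$
with constants independent of $R$. For $R$ large, the right-hand side is negative outside $\mathscr B$. Since $\hat L(\theta,0)=0$, assertion (i) follows. ∎

### 5.3 Proof of Lemma 4.2

**Covering numbers.** Let $\eta=1/\ln n$, and suppose that $|\delta-\delta'|\le\eta\delta$ and $|u-u'|\le\eta\sqrt\delta$. For $x\in C_{u,\delta}$,
$$|(u-u')\cdot x|\le\tfrac12|u-u'|^2+|u-u'|\,|x-u|\le C\eta\delta,$$
and likewise for $x\in C_{u',\delta'}$. By (6), $\|\rho_{u,\delta}-\rho_{u',\delta'}\|\le C\eta\|\rho_{u,\delta}\|$.

Write a nonconstant $f\in\mathscr B$ as $a_0+t\rho_{u,\delta}/\|\rho_{u,\delta}\|$, with $|a_0|,|t|\le Cr_n$. If $\delta\le n^{-2/(d+5)}$, then $|t|\le C/\sqrt n$ by (6), and we drop the second term. Otherwise, we round $\delta$ to a geometric grid of ratio $1+\eta$, and $u$ to an $\eta\sqrt\delta$-net of the sphere, which has at most $n^\lambda(\ln n)^C$ points. We round $a_0$ and $t$ to multiples of $1/\sqrt n$.

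It follows that $\mathscr B_1$ has a $C/\sqrt n$-net in $L^2(P)$ with at most $n^\lambda(\ln n)^C$ elements. Since $\delta\ge\delta_n$ on $\mathscr B_0$, the latter has such a net with at most $(\ln n)^C$ elements. Doubling the radius, we may take each net inside the set it covers. By Lemma 4.1(iii), passing to the net changes $\hat L_0$ by ${\rm O}(\sqrt{\ln n})$. The same is true of $n\|f\|^2$.

**Upper bounds.** By (2) and a union bound over the first net, $m_n\le(\lambda+{\rm o}_{\mathbb P}(1))\ln n$.

For $f$ in the second net, $\hat L_0(f)$ has mean $-n\|f\|^2(1+{\rm O}(\beta_n^2))$, variance ${\rm O}(\ln n)$, and summands bounded by $2\beta_n$. By Bernstein's inequality, it deviates from its mean by more than $(\ln n)^{3/4}$ with probability at most $2e^{-c\sqrt{\ln n}}$. A union bound proves the second assertion of the lemma.

**Lower bound.** Fix $0<\mu<\lambda$, and let $\delta=n^{-2/(d+5)}\ln n$. There are $J\ge c\delta^{-(d-1)/2}=n^{\lambda-{\rm o}(1)}$ disjoint caps $C_{u_j,\delta}$. Put
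$$f_j=\sqrt\mu\,r_n\,\frac{\rho_{u_j,\delta}}{\|\rho_{u_j,\delta}\|},\qquad T_j=\sum_{i=1}^n\big[f_j(X_i)-f_j(Z_i)\big].$$
By (6), the slope of $f_j$ tends to zero, so $f_j\in\mathscr B_1$ for large $n$. Also, ${\rm Var}\,T_j=(2\mu+{\rm o}(1))\ln n$.

We use Kolmogorov's exponential lower bound (Ledoux and Talagrand, 1991, Lemma 8.1). For a sum $T$ of independent centered variables bounded by $b$, with variance $v$, it states that $\mathbb P(T>x)\ge e^{-(1+{\rm o}(1))x^2/(2v)}$ when $x^2/v\to\infty$ and $xb/v\to0$. In view of (7), this gives
$$\mathbb P(T_j>2\mu\ln n)\ge n^{-\mu-{\rm o}(1)}.$$

The vector $(f_j(X_i))_j$ is nonnegative and has at most one nonzero coordinate. It is therefore negatively associated: two nondecreasing functions of disjoint sets of its coordinates, normalized to vanish at $0$, are nonnegative and have product zero. The vector $(-f_j(Z_i))_j$ is negatively associated as well, and this property is preserved by independent sums (Joag-Dev and Proschan, 1983). Hence
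$$\mathbb P\big(\max_jT_j\le2\mu\ln n\big)\le\big(1-n^{-\mu-{\rm o}(1)}\big)^J\to0.$$

Finally, Bernstein's inequality and (7) show that, uniformly in $j$,
$$T_j-\hat L_0(f_j)\le\frac12\sum_{i=1}^n\big[f_j(X_i)^2+f_j(Z_i)^2\big]=(\mu+{\rm o}_{\mathbb P}(1))\ln n.$$
So $m_n\ge(\mu-{\rm o}_{\mathbb P}(1))\ln n$, and we let $\mu\uparrow\lambda$. ∎

### 5.4 Proof of Lemma 4.3

Let $\eta=1/\ln n$ and $\Omega_n'=\Omega_n\cap\{m_n\ge1+(\lambda/2)\ln n\}$. By Lemma 4.2, $\mathbb P(\Omega_n')\to1$. On $\Omega'_n$, let $f=a_0+a\rho$ be nearly optimal. The constant $Pf$ belongs to $\mathscr B$ and satisfies $\hat L_0(Pf)\le0$. Lemma 4.1(iii) therefore gives
$$\|a\rho\|\ge\|f-Pf\|\ge cr_n,$$
which is the first claim.

For the second, we resample a small part of the data, a device familiar from the study of multiple peaks of random fields (Chatterjee, 2014). Let $A_n\subset\Omega_n'$ be the event that two nearly optimal functions have opposite signs or disjoint caps. Independently for each $i$, let $X_i'$ be a fresh draw from $P$ with probability $\tau=\eta/\ln n$, and let $X_i'=X_i$ otherwise. Denote by $\hat L_0'$ and $m_n'$ the corresponding criterion and maximum, and by $\mathbb E'$ the expectation given the original samples. The new data have the same law as the old, so $\mathbb Em_n'=\mathbb Em_n$.

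On $\Omega_n$, inequality (13) shows that, for all $f\in\mathscr B$,
$$\mathbb E'\hat L_0'(f)=\hat L_0(f)-\tau\Big[\sum_{i=1}^n\ell(f(X_i))-nP\ell(f)\Big]\ge\hat L_0(f)-C\eta.\tag{15}$$
Thus $\mathbb E'm_n'\ge m_n-C\eta$ on $\Omega_n$. Off $\Omega_n$, we use the trivial bound $\mathbb E'm_n'\ge m_n-Cn$.

On $A_n$, take two nearly optimal functions $f=a_0+a\rho$ and $g$ with opposite signs or disjoint caps. Let $\chi=\ell\circ f-\ell\circ g$ and $T=\sum_i[\chi(X_i')-\mathbb E'\chi(X_i')]$. We have $m_n'\ge\max(\hat L_0'(f),\hat L_0'(g))$. Center both terms, and use (15) and the identity $\max(x,y)=(x+y+|x-y|)/2$. This gives
$$\mathbb E'm_n'\ge m_n-C\eta+\tfrac12\mathbb E'|T|.$$

Outside the two caps, that is, on a set of probability at least $1/2$, $\chi$ equals a constant $\chi_0$. The contributions of $f$ and $g$ to $\chi-\chi_0$ do not cancel, and $\ell'\ge1/2$ on $[-\beta_n,\beta_n]$. So $|\chi-\chi_0|\ge|a|\rho/2$, and
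$$\mathbb E'T^2\ge n\tau\,{\rm Var}_P(\chi)\ge\frac{n\tau}2P(\chi-\chi_0)^2\ge cn\tau r_n^2=c\eta.$$
The summands of $T$ are conditionally independent and bounded by $C\beta_n$, where $\beta_n^2={\rm o}(\eta)$. Hence $\mathbb E'T^4\le4(\mathbb E'T^2)^2$ for large $n$, and Hölder's inequality gives $\mathbb E'|T|\ge c\sqrt\eta$.

Taking expectations, we conclude that
$$0=\mathbb E(m_n'-m_n)\ge c\sqrt\eta\ \mathbb P(A_n)-C\eta-C/n.$$
Therefore $\mathbb P(A_n)\le C\sqrt\eta\to0$. ∎
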